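# The Complexity of Clean Query Answering with Matching Dependencies and Matching Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing matching dependencies (MDs) with matching functions may turn one dirty database into many clean instances. The certain and possible answers to a query are the greatest lower bound and the least upper bound of its answers on those instances. Bertossi, Kolahi and Lakshmanan exhibited two MDs for which recognizing a certain answer is coNP-complete. We show that, with polynomial-time domain operations and polynomially bounded values, the data complexity of this problem is $\Pi_2^p$-complete, already for one MD and the identity query.

We then classify all finite sets of MDs with nonempty left-hand sides. A polynomial-time test either shows that the clean instance is always unique, or yields $\Pi_2^p$-completeness for some domains and some conjunctive query, over a schema with one extra attribute and one extra relation. For typed MDs, which compare each attribute only with itself, we classify every projection query, again in the worst case over domains. Certain answers are tractable or $\Pi_2^p$-complete, possible answers are tractable or DP-complete, and the two boundaries differ.

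## 1 Introduction

Matching dependencies [8, 9] are rules for entity resolution. An MD requires two tuples that are similar on some attributes to receive a common value on another. Bertossi, Kolahi and Lakshmanan [6] let a *matching function* supply this value, so that each attribute domain becomes a lattice and cleaning becomes a chase that moves values upwards. Since a merge can destroy a similarity, the outcome may depend on the order of the steps.

**Example 1** (modeled on [6, Example 4]). Suppose that similar names force addresses to be matched, and similar addresses force sets of phone extensions to be united. The only nontrivial similarities are "Ann Lee" ≈ "A. Lee" and "7 Elm" ≈ "7 Elm Ave.". Matching the first two addresses below gives "7 Elm St.".

| $D_0$ | name | address | phone |
|---|---|---|---|
| $t_1$ | Ann Lee | Elm St. | {101} |
| $t_2$ | A. Lee | 7 Elm | {102} |
| $t_3$ | Bo Kim | 7 Elm Ave. | {103} |

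There are two clean instances, which differ in their last column.

| | addresses matched first | phones matched first |
|---|---|---|
| $t_1$ | {101, 102} | {101, 102, 103} |
| $t_2$ | {101, 102} | {101, 102, 103} |
| $t_3$ | {103} | {102, 103} |

The first outcome lies below the second. We will see that these two MDs always have a least outcome, and that extending the chain by a third MD can make certain answers intractable. ∎

The main complexity result of [6], its Theorem 3, gives two interacting MDs and a projection query for which membership in the certain answer is coNP-complete. The same paper shows that the clean instance is unique if the MDs do not interact, or if the matching functions preserve similarity. Later work specified clean instances by answer set programs [3] and gave another sufficient condition for uniqueness, which depends on the instance [2]. To our knowledge, these results have not been extended to a classification of the tractable sets of MDs.

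The closest classification is due to Bertossi and Gardezi [5]. It is a dichotomy for certain pairs of MDs with transitive similarities, under a semantics that has no matching functions and minimizes the number of changes. In that setting a chain of two MDs is intractable, while a cycle of two is tractable. For certain answers to projections we find the opposite. Fagin et al. [7] also define certain answers by domination, but their terminating chases produce universal solutions, so the order of steps does not affect the answers.

We obtain the following results. Throughout, left-hand sides of MDs are nonempty, and complexity means data complexity over the *polynomial interpretations* of Definition 1.

- Membership in the certain answer is in $\Pi_2^p$ for every set of MDs and every relational algebra query. It is $\Pi_2^p$-complete for the identity query on a binary relation and the single MD $R[A]\approx R[A]\to R[A]\rightleftharpoons R[A]$, with union and Jaccard similarity on $A$. This strengthens [6, Theorem 3] in both the complexity class and the number of MDs.
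- We decide in polynomial time whether a set of MDs has a unique clean instance for all domains and data. Every other set is $\Pi_2^p$-complete for suitable domains and a conjunctive query, once we add an attribute and a relation that the MDs do not mention.
- For typed MDs we classify all projection queries, for certain and for possible answers, with one fixed domain witnessing all lower bounds. On the tractable side we compute exact certain answers to monotone queries, including cases with several clean instances that [6] treats by approximation.

Section 2 recalls the framework. Section 3 determines the complexity of the general problem, Section 4 classifies arbitrary sets of MDs, and Section 5 treats typed MDs. Section 6 lists what remains open. All proofs are in the appendix.

## 2 Background

We use the framework of [6]. Each attribute $A$ has a domain $\mathit{Dom}_A$, a reflexive and symmetric similarity relation $\approx_A$, and an idempotent, commutative and associative matching function $m_A$. We write $a\preceq a'$ if $m_A(a,a')=a'$. This order is required to be a lattice with a least element $\bot$, and its least upper bound (lub) is $m_A$. *Comparable* attributes share all of this structure. A choice of these structures for a schema is an *interpretation*.

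Tuples have identifiers, and a *cell* is an identifier together with an attribute. An MD has the form
$$\varphi:\quad R_1[X_1]\approx R_2[X_2]\ \to\ R_1[A_1]\rightleftharpoons R_2[A_2],$$
where $X_1,X_2$ are nonempty lists of pairwise comparable attributes and $A_1,A_2$ are comparable. Sets $\Sigma$ of MDs are finite.

The MD $\varphi$ is *enabled* on an $R_1$-tuple $t_1$ and an $R_2$-tuple $t_2$ if $t_1[X_1]\approx t_2[X_2]$ and $t_1[A_1]\ne t_2[A_2]$. A *step* replaces both of the latter values by their lub. An instance is *stable* if no step is enabled. It is *$(D_0,\Sigma)$-clean* if it is stable and reachable from $D_0$ by steps.

Tuples are ordered componentwise. For a set $S$ of tuples, ${\downarrow}S$ is the set of tuples below some member of $S$, and $\max S$ is the set of maximal members of $S$. We write $S\sqsubseteq S'$ if $S\subseteq{\downarrow}S'$, and call a query *monotone* if it preserves $\sqsubseteq$. By [6, Lemma 1], the lub of finite sets $S,S'$ is $\max(S\cup S')$, and their greatest lower bound (glb) is $\max\{\mathit{glb}(t,t')\mid t\in S,\ t'\in S'\}$. With $D$ ranging over the $(D_0,\Sigma)$-clean instances, put
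$$\mathit{Cert}_Q(D_0)=\mathit{glb}_D\,Q(D),\qquad \mathit{Poss}_Q(D_0)=\mathit{lub}_D\,Q(D),\qquad \mathit{Low}_Q(D_0)=\bigcap_D{\downarrow}Q(D).$$
The description of the two operations gives
$$\mathit{Cert}=\max \mathit{Low},\qquad \mathit{Low}={\downarrow}\mathit{Cert},\qquad \mathit{Poss}=\max\bigcup_D Q(D).\tag{1}$$

Fix a schema, an interpretation, $\Sigma$ and $Q$. The problems CERT, LOW and POSS take an instance $D_0$ and a tuple $t$, and ask whether $t$ belongs to the corresponding set. CERT is the problem of [6, Theorem 3], and LOW asks only whether some certain answer dominates $t$. Upper bounds for these problems require effective domains.

**Definition 1.** An interpretation is *polynomial* if its values are strings, domain membership, $\approx$, lub and glb are computable in polynomial time, and there is a polynomial $p$ such that, for all $n\geq1$ and all values $a_1,\dots,a_n$ of a domain,
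$$|\mathit{lub}\{a_1,\dots,a_n\}|\le p\Big(\sum_i|a_i|\Big),\qquad |\mathit{glb}\{a_1,\dots,a_n\}|\le p\big(\max_i|a_i|\big).$$ ∎

**Example 2.** The following lattices and their finite products are polynomial, with any polynomial-time similarity.

*Sets.* Values are finite sets of natural numbers, matched by union. A standard choice is *Jaccard similarity* with threshold $1/2$, where $a\approx b$ iff $2|a\cap b|\ge|a\cup b|$.

*Patterns.* Values are finite words over $\{0,1,*\}$, understood to continue with wildcards $*$ forever, together with $\bot$. A word denotes the set of binary sequences that fit it, $\bot$ denotes the empty set, and the order is inclusion. Matching puts a wildcard wherever two words disagree, as in $m(010,011)=01*$. The glb is intersection. We write $\top$ for the pattern with wildcards only. ∎

Recall that DP is the class of intersections of an NP language with a coNP language.

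## 3 Certain Answers under a Single MD

By (1), a certain answer must be dominated in every clean instance, and it must be maximal with this property. The two requirements have different costs.

**Proposition 1.** For every polynomial interpretation, set of MDs and relational algebra query, LOW is in coNP, CERT is in $\Pi_2^p$, and POSS is in DP. If all output attributes range over sets matched by union, then CERT is in DP. ∎

The proof of [6, Theorem 3] tests the top element of a four-element lattice, for which maximality is automatic. In the lattice of patterns, exponentially many incomparable values may be candidates for improving on $\bot$. This supplies a second quantifier.

**Theorem 1.** Let $R(A,O)$ be a relation in which $A$ ranges over sets, with union and Jaccard similarity, and $O$ ranges over patterns. Let $Q=R$, and let $\Sigma$ consist of the MD
$$R[A]\approx R[A]\to R[A]\rightleftharpoons R[A].$$
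Then CERT is $\Pi_2^p$-complete and LOW is coNP-complete, even for a fixed candidate tuple. Both problems remain coNP-hard on the unary relation $R(A)$. ∎

The reduction borrows a device from [6]: a tuple selects a literal through a merge that destroys its other similarities. There, a second MD detects conflicting selections. Here the sizes of the sets are arranged so that the same MD detects them.

## 4 Overlaps and Unique Clean Instances

We next ask which sets of MDs can be intractable. Our criterion adapts the critical pair method of Knuth and Bendix [10], which has also been applied to constraint handling rules [1]. For MDs, the most general situation in which two given steps compete is a small instance with as few similarities as possible. This one instance accounts for all interpretations at once.

**Definition 2.** An *overlap* of $\Sigma$ consists of MDs $\varphi,\psi\in\Sigma$, possibly equal, and pairs of identifiers $(t_1,t_2)$ and $(u_1,u_2)$ for the relations of $\varphi$ and $\psi$. Identifiers for the same relation may coincide, provided that each of the two right-hand sides refers to two distinct cells.

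The *canonical instance* $C$ of the overlap has just these tuples, and each cell $c$ holds $\{c\}$. Values are sets of cells, matched by union. Two different values are similar only if they are $\{c\}$ and $\{d\}$, where $c$ and $d$ are compared by the left-hand side of $\varphi$ on $(t_1,t_2)$ or of $\psi$ on $(u_1,u_2)$. All such pairs are similar. ∎

Both steps are enabled in $C$. Call their results $C_\varphi$ and $C_\psi$. The *overlap test* chases each of these to a stable instance, in any fixed order. We say that $\Sigma$ *passes* if the two stable instances agree cell by cell for every overlap.

**Example 3.** For the MD of Theorem 1, take the pairs $(t_1,t_2)$ and $(t_2,t_3)$. The canonical values are $\{1\}\approx\{2\}\approx\{3\}$. The two steps produce the columns $(\{1,2\},\{1,2\},\{3\})$ and $(\{1\},\{2,3\},\{2,3\})$. Both are stable, so the test fails. ∎

**Theorem 2.** The overlap test runs in time polynomial in the size of $\Sigma$ and its schema. For every set $\Sigma$ of MDs, the following holds.

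1. If $\Sigma$ passes, then every instance has exactly one clean instance, under every interpretation and over every extension of the schema. Under polynomial interpretations, the certain and possible answers to every relational algebra query are computable in polynomial time.
2. If $\Sigma$ fails, then the schema can be extended by one attribute and one relation, neither mentioned in $\Sigma$, and given a polynomial interpretation with the following properties. For some conjunctive query, CERT is $\Pi_2^p$-complete and LOW is coNP-complete. For some relational algebra query, POSS is DP-complete. ∎

A failing overlap is itself an instance with two clean instances. Passing is therefore necessary as well as sufficient for uniqueness under all interpretations, and the verdict does not depend on the chase order used in the test.

## 5 Typed MDs and Monotone Queries

The conjunctive query of Theorem 2 uses equality joins, which need not be monotone. For monotone queries the boundary lies elsewhere, and we locate it for typed MDs.

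A set of MDs is *typed* if it concerns one relation $R$ and all its members have the form $R[X]\approx R[X]\to R[A]\rightleftharpoons R[A]$. We abbreviate such an MD by $X\to A$ and call $A$ its *head*. The head may belong to $X$. All example sets of MDs in [6] are typed.

### 5.1 Least clean values

For a set $X$ of attributes, let $X^+$ be the least set such that
$$(W\to A)\in\Sigma\ \text{ and }\ W\subseteq X\cup X^+\quad\text{imply}\quad A\in X^+.$$
This is a variant of attribute closure for functional dependencies [4]. It is monotone in $X$. It need not contain $X$, because similar values need not become equal.

**Definition 3.** $L_0$ is the set of attributes that are not the head of any MD. For $k=0,1$,
$$L_{k+1}=\{A\mid A\in(X\cap L_k)^+\text{ for every }(X\to A)\in\Sigma\}.$$ ∎

We have $L_0\subseteq L_1\subseteq L_2$, and these sets are computable in time polynomial in the size of $\Sigma$ and its schema.

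**Example 4.** For the chain $A\to B$, $B\to C$, $C\to E$ we obtain $L_0=\{A\}$, $L_1=\{A,B\}$ and $L_2=\{A,B,C\}$. If the last MD is replaced by $AC\to E$, then $E\in L_1$, although this MD reads $C\notin L_1$. For the interacting pair $A\to B$, $AB\to C$, every attribute is in $L_1$. ∎

**Theorem 3.** Let $\Sigma$ be typed. Under every interpretation, each instance $D_0$ has a clean instance $D^*$ such that, for all clean instances $D$ and tuples $t$,
$$t^{D^*}[A]=t^D[A]\quad(A\in L_1),\qquad t^{D^*}[A]\preceq t^D[A]\quad(A\in L_2).$$
Under a polynomial interpretation, $D^*$ is computable in polynomial time. If $Q$ is a monotone query applied to $\pi_{L_2}(R)$, then $\mathit{Cert}_Q(D_0)=\max Q(D^*)$. ∎

The relaxed relational algebra of [6] consists of monotone queries [6, Proposition 4]. Theorem 3 thus gives exact certain answers for all of its queries that read only attributes in $L_2$. For the MDs of Example 1, this is the whole language.

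### 5.2 A classification of projections

Neither $L_1$ nor $L_2$ can be enlarged. To show this for all typed sets together, we use a domain whose values carry their own comparison rules.

**Definition 4.** A *rule* is a Boolean formula over atoms "$n\in s$" and "$n\in s'$", for $n\in\mathbb N$. In the interpretation $\mathcal U$, every attribute ranges over triples $(\Gamma,s,\lambda)$. Here $\Gamma$ is a finite set of rules, $s\subseteq\mathbb N$ is a finite set of *names*, and the *payload* $\lambda$ consists of a subset of $\{\alpha,\beta\}$ and a pattern. Matching is componentwise, using union on the sets. Two values are similar if they are equal, or if a rule common to both holds of their name sets, taken in either order. ∎

The interpretation $\mathcal U$ is polynomial, and its domain does not depend on the MDs, the query or the data.

**Theorem 4.** Let $\Sigma$ be typed and let $Q=\pi_Z(R)$. The three problems have the complexities below. The PTIME entries hold under every polynomial interpretation, and the completeness entries hold under $\mathcal U$.

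| | CERT | LOW | POSS |
|---|---|---|---|
| $Z\subseteq L_1$ | PTIME | PTIME | PTIME |
| $Z\subseteq L_2$, $Z\not\subseteq L_1$ | PTIME | PTIME | DP-complete |
| $Z\not\subseteq L_2$ | $\Pi_2^p$-complete | coNP-complete | DP-complete |

∎

**Example 5.** The proof of [6, Theorem 3] uses $C\to C$ and $CV\to L$ on $R(C,V,L)$, with the query $\pi_L(R)$. Here $L_2=\{V\}$, so these MDs and this query fall in the last row. So do $\pi_E(R)$ under the chain of Example 4, and $\pi_A(R)$ under the cycle $A\to B$, $B\to A$. ∎

Record matching often compares two different relations. The classification carries over when their attributes correspond one to one.

**Proposition 2.** Let $S$ be a second relation with a copy of each attribute of $R$, and read each $X\to A$ as $R[X]\approx S[X]\to R[A]\rightleftharpoons S[A]$. Theorems 3 and 4 hold under this reading too. ∎

## 6 Conclusions

Over polynomial interpretations, recognizing certain answers under MDs is $\Pi_2^p$-complete, and one MD suffices for hardness. When domains, auxiliary data and relational algebra queries may be chosen freely, the overlap test separates the tractable sets of MDs from the $\Pi_2^p$-complete ones. For typed MDs and projections, certain answers remain tractable one level beyond uniqueness, whereas possible answers become DP-complete at that level.

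Both classifications concern the worst case over interpretations. A set of MDs on the hard side can be easy for particular domains, for example when matching preserves similarity. We have not classified all sets of MDs under a prescribed similarity such as equality or Jaccard. We also leave open the classification of monotone queries under arbitrary untyped MDs.

## References

[1] S. Abdennadher. Operational semantics and confluence of constraint propagation rules. *CP*, 1997.

[2] Z. Bahmani and L. Bertossi. Enforcing relational matching dependencies with Datalog for entity resolution. arXiv:1611.06951.

[3] Z. Bahmani, L. Bertossi, S. Kolahi and L. V. S. Lakshmanan. Declarative entity resolution via matching dependencies and answer set programs. *KR*, 2012.

[4] C. Beeri and P. A. Bernstein. Computational problems related to the design of normal form relational schemas. *ACM TODS* 4(1), 1979.

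[5] L. Bertossi and J. Gardezi. Tractable vs. intractable cases of matching dependencies for query answering under entity resolution. arXiv:1309.1884.

[6] L. Bertossi, S. Kolahi and L. V. S. Lakshmanan. Data cleaning and query answering with matching dependencies and matching functions. *ICDT*, 2011; *Theory of Computing Systems* 52(3), 2013. Statement numbers refer to arXiv:1008.3743.

[7] R. Fagin, P. G. Kolaitis, D. Lembo, L. Popa and F. Scafoglieri. A framework for combining entity resolution and query answering in knowledge bases. *KR*, 2023.

[8] W. Fan. Dependencies revisited for improving data quality. *PODS*, 2008.

[9] W. Fan, X. Jia, J. Li and S. Ma. Reasoning about record matching rules. *PVLDB* 2(1), 2009.

[10] D. E. Knuth and P. B. Bendix. Simple word problems in universal algebras. In *Computational Problems in Abstract Algebra*, Pergamon, 1970.

[11] M. H. A. Newman. On theories with a combinatorial definition of "equivalence". *Annals of Mathematics* 43(2), 1942.

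[12] C. H. Papadimitriou and M. Yannakakis. The complexity of facets (and some facets of complexity). *JCSS* 28(2), 1984.

[13] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.

[14] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.

## Appendix A: Proofs

We use three standard complete problems. Validity of 3-DNF formulas is coNP-complete. Truth of $\exists\bar x\,\forall\bar y\,\psi$, with $\psi$ in 3-DNF, is $\Sigma_2^p$-complete [13, 14]. SAT-UNSAT, which asks of two 3-CNF formulas whether the first is satisfiable and the second is not, is DP-complete [12].

**Proof of Proposition 1.** Let $D_0$ have $N$ cells. Give each cell $c$ an origin set, initially $\{c\}$, and let a step replace the origin sets of its two cells by their union. The value of a cell is always the lub of the initial values in its origin set. A step acts on different values, hence on different origin sets, so it increases the total size of these sets. Every chase therefore has at most $N^2$ steps, under any interpretation (compare [6, Theorem 2]).

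Under a polynomial interpretation, all values in a chase have polynomial length. A clean instance can thus be guessed, with its chase, and verified in polynomial time. This puts LOW in coNP. A tuple $t$ is in $\mathit{Poss}$ iff some $Q(D)$ contains $t$ and no $Q(D)$ contains a tuple strictly above $t$. This is a DP condition.

If $t\in\mathit{Low}$ is not maximal, then by (1) some $t'\in\mathit{Cert}$ is strictly above it. Such a $t'$ is a glb of answer tuples, so it has polynomial length. Hence $t\in\mathit{Cert}$ iff $t\in\mathit{Low}$ and, for every $t'\succ t$ of polynomial length, there is a clean $D$ with $t'\notin{\downarrow}Q(D)$. This is a $\Pi_2^p$ condition.

For sets under union, it suffices to consider those $t'$ that add one element, occurring in $D_0$ or $Q$, to one component of $t$. There are polynomially many, so the second condition is in NP. ∎

The lower bounds for certain answers have a common starting point. A *term system* is a finite list of *terms* $j$, each consisting of a pattern $k_j$ and three literals $\ell_{j1},\ell_{j2},\ell_{j3}$ over variables $\bar y$. Literals may repeat. For an assignment $\eta$ to $\bar y$, let $J(\eta)$ be the set of terms whose three literals are true. Each term lies outside $J(\eta)$ for some $\eta$.

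The system is *total* if $J(\eta)\ne\emptyset$ for all $\eta$. It is *covered* if there is a pattern $k\ne\bot$ such that, for every $\eta$, some $j\in J(\eta)$ has $k\preceq k_j$.

**Lemma 1.** Suppose that from any term system one can compute in polynomial time an instance $D_0$ and a tuple $\tau$ such that

- **(R1)** $\tau\in\mathit{Low}_Q(D_0)$ iff the system is total, and
- **(R2)** for total systems, $\tau\in\mathit{Cert}_Q(D_0)$ iff the system is not covered.

Then LOW is coNP-hard and CERT is $\Pi_2^p$-hard.

*Proof.* Totality is validity of a 3-DNF formula, which gives the first claim.

For the second, take $\exists\bar x\,\forall\bar y\,\psi$. Split each disjunct that has no $y$-literal into two, by adding $y_1$ and $\neg y_1$ respectively. Turn each disjunct into a term with the same $y$-literals, whose pattern describes its $x$-literals and is $\bot$ if they are contradictory. Finally add two terms with pattern $\bot$, one with the literal $y_1$ and one with $\neg y_1$. The system is now total.

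A witness for $\exists\bar x$, read as a pattern, covers the system. Conversely, any sequence fitting a covering pattern gives a witness, since a covering pattern is not below $\bot$. Thus the system is covered iff the formula is true. ∎

**Proof of Theorem 1.** The upper bounds come from Proposition 1. Note that $a\approx b$ iff $|a\cap b|\ge|a\triangle b|$.

Given a term system, choose three elements $\alpha,\beta,\gamma$ and the following pairwise disjoint blocks of other elements:

- a block $P$ of size 6;
- blocks $B_j$ and $C_j$ of size 9 for each term $j$;
- a block $B_y$ of size 5 for each variable $y$;
- a block $C_\ell$ of size 9 for each literal $\ell$.

The set $a_0=P\cup\{\alpha,\beta,\gamma\}$ is the same for all inputs, and $\tau=(a_0,\bot)$.

Terms and variables are called *owners*. Each owner $v$ has a *selector* tuple with $A$-value $P\cup B_v\cup\{\gamma\}$. It also has *option* tuples, with the following $A$-values.

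| owner | option | $A$-value |
|---|---|---|
| variable $y$ | $\ell\in\{y,\neg y\}$ | $P\cup B_y\cup C_\ell\cup\{\beta\}$ |
| term $j$ | each distinct literal $\ell$ of $j$ | $P\cup B_j\cup C_\ell\cup\{\alpha\}$ |
| term $j$ | exit | $P\cup B_j\cup C_j\cup\{\alpha,\beta\}$ |

The $O$-value is $k_j$ on the tuples of term $j$, and $\top$ on the tuples of variables.

A step between a selector and one of its own options *activates* that option: both tuples receive the option's value with $\gamma$ added. The selector's value then disappears, so each owner activates at most one option. In an instance reached by activations alone, every pair of different $A$-values is of one of the following kinds. Options may be activated or not, unless specified.

| pair | intersection size | symmetric difference size | similar |
|---|---|---|---|
| variable selector and its own option | 11 | 11 | yes |
| term selector and its own option | 15 | ≤ 12 | yes |
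| two options of one owner | ≤ 16 | ≥ 18 | no |
| different owners, no common $C$-block | ≤ 9 | ≥ 10 | no |
| two terms, common $C_\ell$ | ≤ 17 | ≥ 18 | no |
| term and variable, common $C_\ell$, not both activated | 15 | ≥ 16 | no |
| term and variable, common $C_\ell$, both activated | 16 | 16 | yes |

Call a step on the last kind of pair a *conflict*. We establish two facts.

(a) *Every clean $D$ either has $(a_0,\top)\in{\downarrow}D$, or admits an $\eta$ with $(a_0,k_j)\in{\downarrow}D$ for all $j\in J(\eta)$.*

If the chase contains a step other than an activation, the first such step is a conflict. It gives a variable's tuple an $A$-value containing $a_0$, and the first alternative holds. Otherwise, stability implies that every owner has activated an option. Let $\eta$ make the literals activated by the variables true. A term $j\in J(\eta)$ cannot have activated a literal, since a conflict would then be enabled. It has therefore activated its exit, whose value now contains $a_0$.

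(b) *For every $\eta$ there is a clean $D_\eta$ in which the tuples above $\tau$ have exactly the values $(a_0\cup B_j\cup C_j,\,k_j)$, for $j\in J(\eta)$.*

Let each variable activate its true literal, each term in $J(\eta)$ its exit, and each other term a false literal. By the table the result is stable. Only the activated exits contain all of $\alpha,\beta,\gamma$.

Facts (a) and (b) give (R1). If $k$ covers the system, then (a) puts $(a_0,k)\succ\tau$ in $\mathit{Low}$.

Conversely, let $(a,k)\in\mathit{Low}$ be strictly above $\tau$. By (b), an element of $a\setminus a_0$ would lie in $B_j\cup C_j$ for a unique $j$, and this $j$ would belong to every $J(\eta)$. That is impossible. Hence $a=a_0$ and $k\neq\bot$, and (b) shows that $k$ covers the system. This proves (R2), and Lemma 1 applies.

If the column $O$ is deleted, the same argument shows that $a_0\in\mathit{Low}$ iff the system is total, and that no proper superset of $a_0$ is in $\mathit{Low}$. This proves the unary case. ∎

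**Proof of Theorem 2.** Four identifiers can coincide in at most 15 ways, so there are at most $15|\Sigma|^2$ overlaps up to renaming. Each has at most four tuples. The bound on chase length in the proof of Proposition 1 shows that the test takes polynomial time.

*Part 1.* Newman's lemma [11] states that a terminating relation has unique normal forms if any two immediate successors of an element have a common descendant. The chase terminates, so we verify the latter condition.

Let two steps be enabled in an instance $D$, under any interpretation. Their MDs and identifiers determine an overlap with canonical instance $C$. For a nonempty set $s$ of comparable cells of $C$, let $h(s)$ be the lub of their values in $D$. For $C'$ reachable from $C$, obtain $h(C')$ from $D$ by giving each cell $c$ of $C$ the value $h(s)$, where $s$ is the value of $c$ in $C'$. Then $h(C)=D$, and $h(C_\varphi)$ and $h(C_\psi)$ are the two given successors of $D$.

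The map $h$ sends unions to lubs. It also preserves similarity: equal sets have equal images, and the remaining similarities of $C$ hold in $D$ because the two steps are enabled there. A step from $C'$ to $C''$ therefore gives either $h(C')=h(C'')$ or a step from $h(C')$ to $h(C'')$. Since $\Sigma$ passes, $C_\varphi$ and $C_\psi$ have a common descendant, and so do their images.

The clean instance is thus unique. Any chase computes it, and both $\mathit{Cert}$ and $\mathit{Poss}$ consist of the maximal answers on it.

*Part 2.* Fix a failing overlap with canonical instance $C$. Some cell $(t,A)$, say in relation $R$, takes at least two values over the clean instances of $C$. Label each of these finitely many values *true* or *false*, using both labels.

Interpret the original attributes by finite sets of pairs $(c,i)$, where $c$ is a cell of $C$ and $i\in\mathbb N$, with union as matching function. Besides equality, put $\{(c,i)\}\approx\{(d,i)\}$ whenever $\{c\}\approx\{d\}$ in $C$. Add to $R$ an attribute $K$ ranging over sets, and add a relation
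$$T(K_1,V_1,K_2,V_2,K_3,V_3,O).$$
Each $K_r$ is comparable with $K$, each $V_r$ is comparable with $A$, and $O$ ranges over patterns. Similarity on $K$ and $O$ is equality. This interpretation is polynomial. With $R'=\pi_{K,A}(R)$, let
$$Q(o)\ \leftarrow\ T(z_1,v_1,z_2,v_2,z_3,v_3,o),\ R'(z_1,v_1),\ R'(z_2,v_2),\ R'(z_3,v_3).$$

Given a term system, let $D_0$ contain a copy of $C$, tagged with $i$, for each variable $y_i$. Give all $R$-tuples distinct $K$-values, and let $\kappa_i$ be the $K$-value of the $i$-th copy of $t$. For a literal $\ell$ on $y_i$, let $M(\ell)$ be the set of pairs $(\kappa_i,v)$ in which $v$ is the $i$-th copy of a value whose label makes $\ell$ true. For each term $j$, put into $T$ all rows of
$$M(\ell_{j1})\times M(\ell_{j2})\times M(\ell_{j3})\times\{k_j\}.$$
This is a constant number of rows per term.

Values from different copies are never similar, and left-hand sides are nonempty. The copies are therefore chased independently. Each clean $D$ determines an assignment $\eta$ through the labels, every assignment arises, and
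$$Q(D)=\{k_j\mid j\in J(\eta)\}.$$
Properties (R1) and (R2) follow with $\tau=\bot$.

For POSS, take nonempty 3-CNF formulas $F_1,F_2$, and let $o_1=\bot$ and $o_2=\top$. For each clause of $F_r$, create a term with the negations of its literals and the pattern $o_r$. On a clean instance with assignment $\eta$, the query $\pi_O(T)-Q$ returns $\{o_r\mid\eta\models F_r\}$. By (1), $\bot$ is a possible answer iff $F_1$ is satisfiable and $F_2$ is not. Proposition 1 supplies the upper bounds. ∎

**Proof of Theorem 3.** We begin with the basic property of the closure.

**Lemma 2.** If $t,t'$ are similar on $X$, and no step with head in $X^+$ is enabled on them, then they agree on $X^+$.

*Proof.* Use induction on the construction of $X^+$. When $W\to A$ adds $A$, the tuples are similar or equal on every attribute of $W$. The MD is not enabled, so they agree on $A$. ∎

Let $S_0(t,t')$ be the set of attributes in $L_0$ on which $t,t'$ are similar. It does not change during a chase. Let $G^0_A$ be the graph joining $t,t'$ when $A\in S_0(t,t')^+$. Let $v^0(t,A)$ be the lub of the initial $A$-values in the component of $t$. For $k=0$ we have:

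(a) In every clean instance, $t[A]\succeq v^k(t,A)$. Indeed, $A$ is constant on the components of $G^k_A$ by Lemma 2, and values only grow.

(b) As long as all steps with head $A$ follow edges of $G^k_A$, we have $t[A]\preceq v^k(t,A)$. This holds by induction on the steps.

Let $A\in L_1$. A step with $X\to A$ on $t,t'$ has $X\cap L_0\subseteq S_0(t,t')$, so it follows an edge of $G^0_A$. Thus $t[A]=v^0(t,A)$ in every clean instance.

Now let $S_1(t,t')$ be the set of attributes in $L_1$ on which these final values are similar. Define $G^1_A$ and $v^1$ from $S_1$ as above. Then $G^0_A\subseteq G^1_A$, and (a) and (b) hold for $k=1$ for the same reasons. Construct $D^*$ in three phases.

1. As long as possible, perform steps that follow an edge of $G^0_A$, where $A$ is the head of the step. By Lemma 2, each $A$ is then constant on the components of $G^0_A$. The columns in $L_1$ have reached their final values and cannot change again.
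2. Do the same with the graphs $G^1_A$. The similarities recorded by $S_1$ hold throughout this phase. By Lemma 2, each $A$ ends up constant on the components of $G^1_A$.
3. Complete the chase in any order.

No step in the third phase has a head $A\in L_2$. The first such step, say with $X\to A$ on $t,t'$, would have $X\cap L_1\subseteq S_1(t,t')$. It would thus follow an edge of $G^1_A$, whose ends already agree on $A$.

By (b), $t^{D^*}[A]\preceq v^1(t,A)$ for $A\in L_2$, and (a) gives the required inequality. Under a polynomial interpretation all three phases take polynomial time.

Finally, $\pi_{L_2}(D^*)\sqsubseteq\pi_{L_2}(D)$ for every clean $D$. For a monotone $Q$ as in the statement, this gives $\mathit{Low}={\downarrow}Q(D^*)$. ∎

**Proof of Theorem 4.** Projections are monotone, so the PTIME entries follow from Theorem 3. The other upper bounds follow from Proposition 1. We prepare the lower bounds with two lemmas.

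**Lemma 3.** If $A\notin L_{k+1}$, there are a set $Y$ and an attribute $B\notin L_k$ with $A\notin Y^+$ and $A\in(Y\cup\{B\})^+$.

*Proof.* Some MD $X\to A$ has $A\notin(X\cap L_k)^+$, whereas $A\in X^+$. Add the attributes of $X\setminus L_k$ to $X\cap L_k$ one at a time, until $A$ enters the closure. ∎

In both reductions, each tuple $t$ has its own name, also written $t$. Its initial value in column $E$ is $(\Gamma_E,\{t\},\lambda)$, where $\Gamma_E$ depends only on $E$. During a chase, $\Gamma_E$ is unchanged and the name set of $t[E]$ contains $t$. The payload of a cell is the lub of the initial payloads, in that column, of the tuples it names.

We describe rules in words. Each is a formula of polynomial size over the names in use. Every $\Gamma_E$ contains the rule $s\cap s'\neq\emptyset$, which is needed only for Proposition 2.

Let $\mathcal P$ be a partition of the tuples and $X$ a set of attributes. An instance is *$(\mathcal P,X)$-separated* if, for every tuple $t$ and every $E\notin X^+$, all names in $t[E]$ belong to the class of $t$. Initial instances are separated, and steps within a class preserve separation.

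**Lemma 4.** Let an instance be $(\mathcal P,X)$-separated. Suppose that, for $E\notin X\cup X^+$, no rule of $\Gamma_E$ other than $s\cap s'\ne\emptyset$ relates $E$-cells of tuples in different classes. Then every step preserves separation.

*Proof.* On such an attribute $E$, tuples in different classes have disjoint nonempty name sets. Their values are unequal and satisfy no rule, so they are dissimilar. A step between different classes therefore has its left-hand side in $X\cup X^+$, and hence its head in $X^+$. ∎

***Certain answers.*** Let $A\in Z\setminus L_2$. Take $Y$ and $B\notin L_1$ from Lemma 3. Since $B\notin L_1$, there is an MD $X\to B$ such that $W=X\cap L_0$ satisfies $B\notin W^+$. We allow $A=B$, and the sets $X$ and $Y$ may intersect.

Given a term system, create *main* tuples $j$ and $e_j$ for each term $j$, and a main tuple $y$ for each variable. For each main tuple $v$, create *helpers* $p_{v,i}$ and $q_{v,i}$ for $i=1,2,3$. We say that $v$ *owns* itself and its helpers. In column $A$, the payload of $j$ is $(\{\alpha\},k_j)$, and that of $e_j$ and of $y$ is $(\{\beta\},\bot)$. All other payloads are $(\emptyset,\bot)$.

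Main tuples have *states* in $\{0,1,2,3\}$. A variable is false in state 0 and true otherwise. Define symmetric *links* as follows:

- $(j,0)$ is linked to $(e_j,i)$ for all $i$;
- for $r\ge1$, $(j,r)$ is linked to $(y,i)$ if $\ell_{jr}$ is a literal on $y$ that state $i$ makes true.

A choice $\sigma$ of states for all main tuples gives a graph $G_\sigma$, which joins $v,w$ when $(v,\sigma(v))$ and $(w,\sigma(w))$ are linked. For a name set $s$, put
$$\mathit{st}_v(s)=\max\big(\{0\}\cup\{i\mid p_{v,i}\in s\}\big).$$
The rules are the following.

- **(C1)** In every column: $p_{v,i}\in s$ and $q_{v,i}\in s'$, for some $v,i$.
- **(C2)** In the columns of $X$: $s=\{v\}$ and $s'=\{p_{v,i}\}$, for some $v,i$.
- **(C3)** In the columns of $Y$: each of $s,s'$ contains a main name.
- **(C4)** In column $B$: there are main names $v\in s$ and $w\in s'$ such that $(v,\mathit{st}_v(s))$ is linked to $(w,\mathit{st}_w(s'))$.

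For $E\in Z$, let $\tau[E]=(\Gamma_E,s_E,\lambda_E)$. Here $\lambda_A=(\{\alpha,\beta\},\bot)$, every other $\lambda_E$ is $(\emptyset,\bot)$, and
$$s_E=\begin{cases}\emptyset&\text{if }E\notin Y^+,\\ \text{all main names}&\text{if }E\in Y^+\setminus W^+,\\ \text{all names}&\text{if }E\in Y^+\cap W^+.\end{cases}$$
Write $\tau_k$ for $\tau$ with the pattern in column $A$ replaced by $k$.

*Claim 1. For every clean $D$ there is an $\eta$ such that $\tau_{k_j}\in{\downarrow}Q(D)$ for all $j\in J(\eta)$.*

We apply Lemma 2 in $D$. By (C3), all main tuples agree on $Y^+$. The columns of $W$ never change, so by (C2) each $v$ agrees with each $p_{v,i}$ on $W^+$. By (C1), $p_{v,i}$ and $q_{v,i}$ agree outside $L_0$. Consequently the $E$-cell of every main tuple contains $s_E$.

Let $\sigma(v)$ be $\mathit{st}_v$ of the name set of $v^D[B]$, and let $\eta$ be the assignment given by the states of the variables. A term $j\in J(\eta)$ has a neighbor $w$ in $G_\sigma$, namely $e_j$ if $\sigma(j)=0$ and a variable otherwise. By (C3) and (C4), $j$ and $w$ are similar on $Y\cup\{B\}$, so they agree on $A$. The payload of $j^D[A]$ therefore dominates $(\{\alpha,\beta\},k_j)$. This proves Claim 1.

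For a choice $\sigma$, define two partitions. In $\mathcal P_\sigma$, each pair $\{p_{v,i},q_{v,i}\}$ with $i\ne\sigma(v)$ is a class, and all remaining tuples form one class. In $\mathcal P'_\sigma$, two tuples share a class when their owners are in the same component of $G_\sigma$.

*Claim 2. For every $\sigma$ there is a clean instance that is both $(\mathcal P_\sigma,W)$-separated and $(\mathcal P'_\sigma,Y)$-separated.*

First, for each $v$ with $\sigma(v)\geq1$, apply $X\to B$ to $v$ and $p_{v,\sigma(v)}$. These steps involve disjoint pairs and are enabled by (C2). Next, for each pair $p_{v,i},q_{v,i}$ and each $E\notin L_0$, apply an MD with head $E$. These steps are enabled by (C1). All steps so far stay within classes of both partitions. The following properties now hold, and every later step preserves them:

1. In a column outside $L_0$, no cell has a name set $\{p_{v,i}\}$.
2. If $\sigma(v)\ge1$, every $B$-cell that names $v$ also names $p_{v,\sigma(v)}$.

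Complete the chase in any order. We use Lemma 4 to check that each step preserves both separations.

For $\mathcal P_\sigma$, let $E\notin W\cup W^+$. Rules (C1), (C3) and (C4) require the two cells to contain names from a common class, so by separation they do not relate different classes. If (C2) belongs to $\Gamma_E$, then $E\in X\setminus W$ is outside $L_0$, and property 1 makes the rule false.

For $\mathcal P'_\sigma$, let $E\notin Y\cup Y^+$. Rule (C3) is absent, and (C1) and (C2) require names with the same owner. It remains to consider (C4). Since $B\notin W^+$, the first separation shows that a $B$-cell naming a main tuple $v$ names no $p_{v,i}$ with $i\neq\sigma(v)$. With property 2, this gives $\mathit{st}_v=\sigma(v)$ on that cell. Rule (C4) therefore requires names adjacent in $G_\sigma$, and these share a class. This proves Claim 2.

Given $\eta$, choose $\sigma$ so that the variables have the truth values of $\eta$, the terms in $J(\eta)$ and all $e_j$ have state 0, and every other term has the index of one of its false literals. The edges of $G_\sigma$ are then exactly $\{j,e_j\}$ for $j\in J(\eta)$. Let $D_\eta$ be the instance from Claim 2. As $A\notin Y^+$, the second separation yields:

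(∗) If the projection of a tuple of $D_\eta$ dominates $\tau$, then the tuple is owned by $j$ or $e_j$ for some $j\in J(\eta)$. Its pattern in column $A$ is at most $k_j$. In each column outside $Y^+$, all its names are owned by $j$ or $e_j$.

Claim 1 and (∗) give (R1). If $k$ covers the system, Claim 1 puts $\tau_k\succ\tau$ in $\mathit{Low}$.

Conversely, let $\tau'\in\mathit{Low}$ be strictly above $\tau$. Its rule sets, and its payloads outside $A$, must equal those of $\tau$. Suppose that $\tau'[E]$ has a name $n\notin s_E$.

- If $E\notin Y^+$, then by (∗) the owner of $n$ is $j$ or $e_j$ for a term $j$ that belongs to every $J(\eta)$. There is no such term.
- If $E\in Y^+\setminus W^+$, then $\tau'[E]$ names a helper as well as the main tuples. Claim 2 with all states 0 gives a clean instance in which no $E$-cell does so.
- If $E\in Y^+\cap W^+$, then $s_E$ already contains every name in use.

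Each case is contradictory. Hence $\tau'=\tau_k$ for some $k\ne\bot$, and (∗) shows that $k$ covers the system. This proves (R2), and Lemma 1 applies.

***Possible answers.*** Let $A\in Z\setminus L_1$. Take $Y$ and $B\notin L_0$ from Lemma 3, and put $Y'=Y\cup\{B\}$. Let $F_1,F_2$ be a SAT-UNSAT instance with disjoint sets of variables.

Create tuples $h,g_1,g_2$, and a tuple $q_z$ for each variable $z$. Let $H$ consist of $h$ and all $q_z$. All payloads are $(\emptyset,\bot)$. The rules are the following.

- **(P1)** In every column: both $s$ and $s'$ meet $H$.
- **(P2)** In the columns of $Y$: the rule that is always true.
- **(P3)** In column $B$, for $r=1,2$: $h\in s$, $g_r\in s'$, and $F_r$ holds when exactly the variables $z$ with $q_z\in s$ are true.

For $E\in Z$, let $\tau[E]$ have rule set $\Gamma_E$, payload $(\emptyset,\bot)$, and name set
$$s_E=\begin{cases}H\cup\{g_1,g_2\}&\text{if }E\in Y^+,\\ H\cup\{g_1\}&\text{if }E\in (Y')^+\setminus Y^+,\\ H&\text{if }E\notin (Y')^+\cup L_0,\\ \{h\}&\text{if }E\in L_0.\end{cases}$$
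In particular, $s_A=H\cup\{g_1\}$.

By Lemma 4, every chase is separated for the partition $\{H,\{g_1\},\{g_2\}\}$ and the set $Y'$, because (P1) is the only rule to check. If $F_r$ is unsatisfiable, every chase is also separated for the set $Y$ and the partition into $\{g_r\}$ and the rest. Indeed, neither (P1) nor (P3) can then hold with $\{g_r\}$ as one of its arguments.

*Suppose that $F_1$ is unsatisfiable.* No $A$-cell ever names both $h$ and $g_1$, so $\tau\notin\mathit{Poss}$.

*Suppose that $F_1$ is satisfiable.* For each variable $z$ that is true in a fixed satisfying assignment of $F_1$, apply an MD with head $B$ to $h$ and $q_z$. Rule (P1) enables these steps. Now $h$ and $g_1$ are similar on $Y'$. Perform steps on this pair until none is enabled. The two tuples stay similar on $Y$ by (P2), and their $B$-values either stay unchanged or become equal. By Lemma 2 they finally agree on $(Y')^+$.

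In any completion of this chase, $h$ agrees with all of $H$ outside $L_0$, and with all tuples on $Y^+$. Thus $h[Z]\succeq\tau$. There are two subcases.

- If $F_2$ is unsatisfiable, the two separations show that, in any clean instance, an $E$-cell naming $h$ has its names in $s_E$. For $E\in L_0$ this holds because the column is unchanged. So $\tau$ is attained and is never strictly dominated, and $\tau\in\mathit{Poss}$.
- If $F_2$ is satisfiable, repeat the procedure for $F_2$ and $g_2$ before completing the chase. This is possible because $h[B]$ does not yet name any $q_z$ with $z$ in $F_2$. In the resulting clean instance, $h[Z]\succeq\tau$ and $h[A]$ names $g_2$. Hence $\tau\notin\mathit{Poss}$.

Therefore $\tau\in\mathit{Poss}$ iff $F_1$ is satisfiable and $F_2$ is not. ∎

**Proof of Proposition 2.** The proof of Theorem 3 applies unchanged when the pairs $t,t'$ are taken with $t$ in $R$ and $t'$ in $S$. Proposition 1 already covers two relations.

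For the lower bounds, replace every tuple $t$ in the two constructions by twins $t_R$ and $t_S$, with the same name and values. A step on $t,t'$ is simulated by the steps on $(t_R,t'_S)$ and $(t'_R,t_S)$, and doubling a stable instance gives a stable instance. Every clean instance constructed in the proof of Theorem 4 is thus the $R$-part of a clean instance over $R$ and $S$.

Conversely, twins are always similar on every attribute, by the rule $s\cap s'\ne\emptyset$. In a clean instance they therefore agree outside $L_0$, and they agree on $L_0$ from the start. The $R$-part of a clean instance is consequently stable for the one-relation MDs.

The assertions about *all* clean instances in the proof of Theorem 4 use only this stability, the fact that values grow by lubs within a column, the unchanged columns of $L_0$, and Lemma 4. That lemma holds with the same proof when twins are placed in the same class. Both reductions are therefore correct under the two-relation reading. ∎
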